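# Reaching General Uncertainty Sets with Multi-Table Asymmetrical Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust asymmetrical Q-learning handles the R-τ-contamination set with one auxiliary table, one contaminated sample per step, and one step size. We ask which uncertainty sets the same kind of update can reach with $k$ tables, if it must preserve order and commute with changes of the reward unit. Every concave update of this kind is a convergent robust Q-learning algorithm. A law-invariant uncertainty set is a limit of such updates exactly when it gives vanishing mass to events of vanishing probability. No finite number of tables represents a CVaR, $\chi^2$ or Kullback–Leibler (KL) set, and we determine how close $k$ tables can come. The optimal error is $\Theta(1/k)$ for $\chi^2$ and every other Rényi ball of order above one, and $\Theta(1/(k\log k))$ for KL balls. For the CVaR set of level $\beta$, the optimal error of an inner approximation is exactly $(1-\beta)/(k+1-\beta)$. Finally, $\Theta(\varepsilon^{-2})$ tables are necessary and sufficient for one concave update to serve all law-invariant sets with a given likelihood-ratio bound to accuracy $\varepsilon$.

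## 1 Introduction

Robust reinforcement learning (RL) protects a policy against simulator error by evaluating it under the worst kernel in an uncertainty set (Iyengar, 2005). The worst-case expectation is nonlinear in the simulator's kernel, so one transition rarely gives an unbiased Bellman target. The choice of set therefore constrains the choice of algorithm.

Divergence balls illustrate the difficulty. Model-free methods for KL balls draw batches of successors from one state-action pair (Liu et al., 2022; Wang et al., 2023). Single-trajectory methods for $\chi^2$ balls track dual variables on separate time scales (Liang et al., 2024) or freeze the target over long blocks (Mandal et al., 2025).

Ma et al. avoid these devices by designing the set around the update. Their DRASQL-TD algorithm keeps one auxiliary table and feeds it one sample per step. Its convergence follows from a sup-norm contraction, as for ordinary Q-learning. A single table leaves little freedom, because expectiles are the only elicitable law-invariant coherent risk measures (Bellini & Bignozzi, 2015; Ziegel, 2016). To our knowledge, nobody has asked what further tables achieve when the sup-norm structure is kept.

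We answer this question by reading the tables as the memory states of an adversary who performs rejection sampling. Our contributions are the following.

- We show that every concave $k$-table rule gives a convergent one-sample robust Q-learning algorithm. The case $k=1$ is exactly the R-τ-contamination family.
- We construct rules for the CVaR, $\chi^2$, KL and other Rényi balls, and prove lower bounds of matching order. For inner approximation of CVaR, we find the optimal error exactly for every $k$.
- We identify the law-invariant sets that are limits of concave rules, and determine the order of the number of tables needed to serve all bounded-ratio sets at once.

## 2 Preliminary

### 2.1 Robust Markov Decision Process

Let $\mathcal S$ and $\mathcal A$ be finite, with rewards in $[0,1]$, discount $\gamma\in(0,1)$, nominal kernel $P$, contaminated kernel $\widetilde p$, and contamination fraction $R\in(0,1]$. We write $x_\pm=\max\{\pm x,0\}$.

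An *uncertainty family* $\mathcal U$ assigns to each probability vector $p$ on a finite set a compact convex set $\mathcal U(p)$ of probability vectors. Its worst-case value is $\sigma(V;p)=\min_{q\in\mathcal U(p)}\mathbb E_qV$. The robust Q-function $Q_\sigma$ is the unique solution of

$$Q(s,a)=r(s,a)+\gamma(1-R)\,\mathbb E_{P_{s,a}}V+\gamma R\,\sigma(V;\widetilde p_{s,a}),\qquad V(s)=\max_aQ(s,a).\tag{1}$$

The R-τ-contamination set is the case where $\sigma$ is the $\tau$-expectile (Bellini et al., 2014; Ma et al.).

We compare two functionals by

$$d(\sigma,\sigma')=\sup|\sigma(V;p)-\sigma'(V;p)|,$$

where the supremum is over all finite sets, all $p$, and all $V$ with values in $[0,1]$. Contraction of (1) gives $\|Q_\sigma-Q_{\sigma'}\|_\infty\le\gamma R\,d(\sigma,\sigma')/(1-\gamma)^2$. Conversely, if the successors of a state are absorbing with rewards $V$, its two Q-values differ by $\gamma R|\sigma(V;p)-\sigma'(V;p)|/(1-\gamma)$. Thus $d$ is the worst-case error in the Q-function, up to factors depending on $\gamma$ and $R$.

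### 2.2 Rényi Balls and Law-Invariant Sets

For $\nu\in[1,\infty]$ and $\beta\in(0,1)$, let

$$\mathcal U_{\nu,\beta}(p)=\{q\ll p:\ D_\nu(q\|p)\le\log(1/\beta)\},\qquad D_\nu(q\|p)=\tfrac1{\nu-1}\log\mathbb E_p(dq/dp)^\nu,$$

with the usual limits at $\nu=1$ and $\nu=\infty$. Denote its worst-case value by $\sigma_{\nu,\beta}$. Order $1$ gives KL balls, order $2$ gives $\chi^2$ balls, and finite orders above $1$ give the Cressie–Read balls. Order $\infty$ gives $\{q\le p/\beta\}$, whose worst-case value is the lower-tail $\mathrm{CVaR}_\beta$.

We call a family *law-invariant* if its worst-case value has the form

$$\sigma=\inf_{\mu\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_b\,\mu(db)\tag{2}$$

for a set $\mathcal M$ of probability measures. Here $\mathrm{CVaR}_0$ is the essential infimum and $\mathrm{CVaR}_1$ is the mean. This is Kusuoka's (2001) representation of law-invariant coherent risk measures. The largest mass that such a family gives to an event of probability $\xi>0$ is

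$$\omega(\xi)=\sup_{\mu\in\mathcal M}\int\min\{1,\xi/b\}\,\mu(db).\tag{3}$$

Two questions guide the next section:

- Which families can an update of the DRASQL type reach?
- How many tables does a prescribed accuracy require?

## 3 Methodology

We first define $k$-table rules and the algorithm they generate. We then construct rules of optimal order for Rényi balls, treat general law-invariant sets, and compare the results with earlier work.

### 3.1 Multi-Table Rules

Without its shrinking coefficient, DRASQL-TD moves its auxiliary entry $z$ toward $z+\min\{\tau(x-z),(1-\tau)(x-z)\}$, where $x$ is the value of the contaminated successor. We now let $z$ be a vector.

**Definition 3.1 ($k$-Table Rule).** *A map $F:\mathbb R\times\mathbb R^k\to\mathbb R^k$ is a $k$-table rule if:*

- *(M) each $F_i$ is nondecreasing in all $k+1$ arguments;*
- *(E) $F_i(cY+c'\mathbf 1)=cF_i(Y)+c'$ for all $Y\in\mathbb R^{k+1}$, $c\ge0$ and $c'\in\mathbb R$;*
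- *(U) for all $p$ and $V$, the equation $z=\mathbb E_pF(V,z)$ has a unique solution.*

*The output of the rule is $\sigma_F(V;p)=z_1$. The rule is* coherent *if every $F_i$ is concave.*

Condition (E) says that the update does not depend on the unit or origin of the reward. Given (E), condition (M) is equivalent to sup-norm nonexpansiveness (Crandall & Tartar, 1980), the property behind the classical convergence proof for Q-learning. Condition (U) says that the equilibrium does not depend on the initialization.

**Proposition 3.2.** *Let $F$ be concave and satisfy (M) and (E). Then there are compact sets $M_i$ of probability vectors $m=(m_0,\dots,m_k)$, called moves, such that*

$$F_i(x,z)=\min_{m\in M_i}\Big\{m_0x+\sum_{j=1}^km_jz_j\Big\}.\tag{4}$$

*Suppose also that $F(0,z)=z$ only for $z=0$. Then some $h\in[1,\infty)^k$ satisfies*

$$\sum_{j=1}^km_jh_j\le h_i-1\qquad\text{for all }i\text{ and all }m\in M_i.\tag{5}$$

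*In this case $F$ is a coherent rule, and $\sigma_F$ is the worst-case value of an uncertainty family $\mathcal U_F$.*

*Proof.* A finite, concave, positively homogeneous function is a minimum of linear functions over a compact set. Conditions (M) and (E) make their coefficients probability vectors, which gives (4).

The map $G(v)=-F(0,-v)$ is monotone and sublinear, and $G(\mathbf 1)\le\mathbf 1$. Hence $G^n(\mathbf 1)$ decreases to a fixed point, which must be $0$. By homogeneity the decrease is geometric. Then $h=\sum_{n\ge0}G^n(\mathbf 1)$ is finite and $G(h)\le h-\mathbf 1$, which is (5).

Consequently $F(x,\cdot)$ is a contraction in the norm $\max_i|z_i|/h_i$, uniformly in $x$, and (U) follows. The iterates of $z\mapsto\mathbb E_pF(V,z)$ from $0$ are monotone and concave in $V$, so their limit is too. The limit inherits (E) by uniqueness. Applying the argument for (4) to $\sigma_F(\cdot\,;p)$ yields $\mathcal U_F(p)$. ☐

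Equation (4) describes an adversary with $k$ memory states. In state $i$, it inspects a fresh sample and selects a move $m\in M_i$. With probability $m_0$ the sample becomes the next state of the MDP. With probability $m_j$ the sample is discarded and the memory changes to $j$. By (5), the expected number of draws is at most $h_i$.

For $k=1$ we get $F(x,z)-z=\min\{c_1(x-z),c_2(x-z)\}$ with $0<c_1\le c_2$. Coherent one-table rules therefore give exactly the R-τ-contamination sets, with $\tau=c_1/(c_1+c_2)$.

### 3.2 Multi-Table Robust Q-Learning

**Algorithm 1** $k$-Table Robust Q-Learning

> **Input:** coherent rule $F$, tables $Q(s,a)\in\mathbb R$ and $Z(s,a)\in\mathbb R^k$, step sizes $\alpha_t$
>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. Take action $a_t$, observe $s_{t+1}\sim P_{s_t,a_t}$, and draw $s'_{t+1}\sim\widetilde p_{s_t,a_t}$.
> 2. With $V=\max_aQ(\cdot,a)$, update the entries at $(s_t,a_t)$ simultaneously:
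>
> $$Q\leftarrow Q+\alpha_t\big[r+\gamma(1-R)V(s_{t+1})+\gamma RZ_1-Q\big],\qquad Z\leftarrow Z+\alpha_t\big[F(V(s'_{t+1}),Z)-Z\big].$$

**Theorem 3.3.** *Let $\alpha_t\in(0,1]$ be deterministic with $\sum_t\alpha_t^2<\infty$. Suppose that $\sum_t\alpha_t\mathbf 1\{(s_t,a_t)=(s,a)\}=\infty$ almost surely for every $(s,a)$. Then the iterates $Q$ of Algorithm 1 converge almost surely to $Q_{\sigma_F}$.*

*Proof.* See Appendix A. ☐

### 3.3 Optimal Rules for Rényi Balls

A divergence constraint concerns an average under the unknown $p$, so it cannot be checked on one sample. We use the memory to enforce it over time. Define the convex cost

$$\varphi(w)=\begin{cases}\beta+w\log w-w,&\nu=1,\ w\ge0,\\ \beta+(w^\nu-\nu w)/(\nu-1),&1<\nu<\infty,\ w\ge0,\\ \beta-w,&\nu=\infty,\ 0\le w\le1.\end{cases}$$

In each case $\varphi(0)=\beta$ and $\min\varphi=\varphi(1)=\beta-1$. By convexity, $\{\varphi\le0\}$ is an interval $I_1$ that contains $[\beta,1]$ and excludes $0$.

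Choose $W\ge\max I_1$, with $W=1$ if $\nu=\infty$, and put $I_i=[0,W]$ for $2\le i\le k$. Choose $\delta,\theta>0$ with $\delta W+\theta\max_{[0,W]}|\varphi|\le1$. The *token rule* is

$$F_i(x,z)=z_i+\min_{w\in I_i}\Big\{\delta w(x-z_i)+\theta\varphi(w)_+(z_{i-1}-z_i)+\theta\varphi(w)_-(z_{i+1}-z_i)\Big\}.\tag{6}$$

Here $z_{k+1}=z_k$, and the term containing $z_0$ vanishes. At level $i$ the adversary holds $i-1$ tokens and gives the sample an acceptance weight $w$. A costly weight may lose a token and a cheap weight may earn one. With no tokens, only weights of nonpositive cost are allowed.

Let $e_k(\nu,\beta)$ be the infimum of $d(\sigma_F,\sigma_{\nu,\beta})$ over all $k$-table rules, concave or not. Let $e_k^{\rm in}(\nu,\beta)$ be the infimum over coherent $k$-table rules with $\mathcal U_F(p)\subseteq\mathcal U_{\nu,\beta}(p)$ for all $p$.

**Theorem 3.4 (Optimal Error with $k$ Tables).** *For every $k\ge1$ and $\beta\in(0,1)$, the following hold.*

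*(i) For CVaR,*

$$e_k^{\rm in}(\infty,\beta)=\frac{1-\beta}{k+1-\beta}.$$

*(ii) For $1<\nu\le\infty$,*

$$\frac{1-1/\nu}{4}\cdot\frac{1-\beta}{k+1-\beta}\le e_k(\nu,\beta)\le e_k^{\rm in}(\nu,\beta)\le\frac1k.$$

*(iii) For KL, with positive constants depending only on $\beta$,*

$$\frac{c_\beta}{k\log(k+1)}\le e_k(1,\beta)\le e_k^{\rm in}(1,\beta)\le\frac{C_\beta}{k\log(k+1)}.$$

*All upper bounds hold with the infimum restricted to token rules.*

*Proof.* See Appendix B for the upper bounds and Appendix C for the lower bounds. ☐

The obstruction is that each of these balls can move all its mass onto an event of probability $\beta$, but onto no rarer event. A rule with $k$ tables resolves this threshold only to within order $1/k$. The KL value leaves zero more slowly at the threshold than the other values do, which accounts for the logarithm.

### 3.4 Tables Shared by All Law-Invariant Sets

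A *readout* is a map $G:\mathbb R^k\to\mathbb R$ satisfying (M) and (E). A concave readout can be added to a coherent rule as a new first table. The result is again a coherent rule, so Theorem 3.3 applies to it.

**Theorem 3.5 (Universal Tables).**

*(i) For every $n\ge1$, there is a coherent rule with at most $n^2$ tables such that every law-invariant $\sigma$ has a concave readout $G$ with*

$$0\le G(z)-\sigma(V;p)\le 1/n+\omega(1/n)$$

*for all $p$ and all $[0,1]$-valued $V$, where $z$ is the solution in (U). A law-invariant $\sigma$ is a $d$-limit of outputs of coherent rules if and only if $\omega(0+)=0$.*

*(ii) Fix $\beta\in(0,1)$ and let $\varepsilon\le(1-\beta)/18$. Suppose a coherent $k$-table rule has, for every $b\in[\beta,1]$, a readout within distance $\varepsilon$ of $\mathrm{CVaR}_b$. Then $k\ge c_\beta\varepsilon^{-2}$.*

*Proof.* See Appendix D. ☐

A family with likelihood ratios at most $1/\beta$ has $\omega(\xi)\le\xi/\beta$. Serving all such law-invariant families to accuracy $\varepsilon$ therefore takes $\Theta(\varepsilon^{-2})$ tables, whereas one CVaR level takes $\Theta(\varepsilon^{-1})$.

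### 3.5 Comparison with Related Frameworks

- **Asymmetrical updates.** One-table updates of this kind go back to Mihatsch & Neuneier (2002). Clavier et al. (2024) and Ma et al. use them for robustness. Theorem 3.3 extends the usual contraction argument, and our main results are Theorems 3.4 and 3.5.
- **Elicitation and dual variables.** CVaR is elicitable jointly with one other statistic (Fissler & Ziegel, 2016). Frongillo & Kash (2021) study such counts in general, and Luo & Delage (2026) give algorithms for dynamic expectile and CVaR. Theorem 3.4 shows that under (M) and (E) no finite count suffices. Updates of dual variables fall outside Definition 3.1, so our lower bounds do not apply to them. Compared with the divergence methods in Section 1, Algorithm 1 accepts a controlled bias and needs no batches, separate time scales or frozen targets.
- **Quantile tables.** Quantile TD also keeps $k$ tables and uses one sample per step (Rowland et al., 2024). Its update violates (E), and a finite average of quantiles is generally not a worst-case expectation. For binary $V$, $k$ quantiles take at most $k+1$ patterns, apart from finitely many laws, while $\sigma_{1,\beta}$ ranges over $[0,1]$. Any function of them therefore has error at least $1/(2k+2)$. The token rule improves on this by a logarithmic factor.
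- **Finite memory.** Lemma C.1 adapts the likelihood-ratio bound of Hellman & Cover (1970) to nonlinear rules, using a minimax representation as in Akian et al. (2018). Theorem 3.5(ii) parallels the memory bound of Leighton & Rivest (1986) for estimating a probability. Our automata differ from theirs in being steered by an adversary who knows $p$. Enforcing an average constraint with a counter is the virtual-queue idea (Neely, 2010).

## 4 Example

We report no experiments, and instead write out the rule for CVaR. The objective in (6) is then piecewise linear in $w$, so only $w\in\{0,\beta,1\}$ matters. With $\theta=1/2$ and $\delta\le1/2$,

$$F_i(x,z)-z_i=\min\Big\{\tfrac\beta2(z_{i-1}-z_i),\ \ \delta\beta(x-z_i),\ \ \delta(x-z_i)+\tfrac{1-\beta}2(z_{i+1}-z_i)\Big\},$$

where the first entry is omitted for $i=1$. An update costs $O(k)$ operations. By Appendix B, the error is at most $(1-\beta)/(k+1-\beta)+2k\delta$.

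For $\beta=1/4$ and $k=1$, this is the expectile with $\tau=0.2$, the level used in the experiments of Ma et al. That expectile is an optimal one-table inner approximation of $\mathrm{CVaR}_{1/4}$, with error $3/7$. The optimal error is $3/43$ with ten tables and $3/403$ with a hundred.

## 5 Conclusion

The R-τ-contamination set is the first level of a hierarchy of sets that can be learned with one contaminated sample per step and one step size. The hierarchy approximates every law-invariant set with $\omega(0+)=0$, and we determined its optimal rates for all Rényi balls. These results concern memory and limiting accuracy. A small $\delta$ slows learning, and we claim no sample-complexity bound. We also leave open whether a single law-invariant set with bounded likelihood ratio can require order $\varepsilon^{-2}$ tables.

## References

Akian, M., Gaubert, S., and Hochart, A. Minimax representation of nonexpansive functions and application to zero-sum recursive games. *Journal of Convex Analysis*, 25(1), 2018.

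Bellini, F. and Bignozzi, V. On elicitable risk measures. *Quantitative Finance*, 15(5), 2015.

Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.

Clavier, P., Rachelson, E., Le Pennec, E., and Geist, M. Bootstrapping expectiles in reinforcement learning. arXiv:2406.04081, 2024.

Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78(3), 1980.

Fissler, T. and Ziegel, J. F. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44(4), 2016.

Frongillo, R. and Kash, I. A. Elicitation complexity of statistical properties. *Biometrika*, 108(4), 2021.

Hellman, M. E. and Cover, T. M. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

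Kusuoka, S. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3, 2001.

Leighton, F. T. and Rivest, R. L. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32(6), 1986.

Liang, Z., Ma, X., Blanchet, J., Zhang, J., and Zhou, Z. Single-trajectory distributionally robust reinforcement learning. In *International Conference on Machine Learning*, 2024.

Liu, Z., Bai, Q., Blanchet, J., Dong, P., Xu, W., Zhou, Z., and Zhou, Z. Distributionally robust Q-learning. In *International Conference on Machine Learning*, 2022.

Luo, Y. and Delage, E. Actor-critic algorithm for dynamic expectile and CVaR. arXiv:2605.07857, 2026.

Ma, X., Zhao, J., Chen, R., Liu, Z., and Ning, C. Bridging the sim-to-real gap with deep robust asymmetrical Q-learning. Manuscript.

Mandal, S., Murthy, Y., and Srikant, R. Finite-time convergence of single-trajectory chi-square robust Q-learning with linear function approximation. arXiv:2510.01721, 2025.

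Mihatsch, O. and Neuneier, R. Risk-sensitive reinforcement learning. *Machine Learning*, 49, 2002.

Neely, M. J. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

Rowland, M., et al. An analysis of quantile temporal-difference learning. *Journal of Machine Learning Research*, 25, 2024.

Tsitsiklis, J. N. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

Wang, S., Si, N., Blanchet, J., and Zhou, Z. A finite sample complexity bound for distributionally robust Q-learning. arXiv:2302.13203, 2023.

Ziegel, J. F. Coherence and elicitability. *Mathematical Finance*, 26(4), 2016.

## A Proof of Theorem 3.3

We use Theorem 3 of Tsitsiklis (1994). Under our step-size conditions, it states that an asynchronous stochastic approximation converges almost surely to the fixed point of its mean map, provided that:

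- the mean map is a contraction in a weighted sup norm;
- the noise is conditionally centered, with conditional variance bounded by an affine function of the squared norm of the iterate.

The noise condition holds because $|F_i(x,z)|\le\max\{|x|,\|z\|_\infty\}$.

For the contraction, take $h$ from (5) and choose $\eta>0$ with $\gamma(1+\eta h_1)<1$. Give each $Q$ entry weight $1$ and each $Z_i$ entry weight $1+\eta h_i$. Consider two collections of tables at weighted distance $D$. Their mean $Q$ targets differ by at most $\gamma(1+\eta h_1)D$. By (4) and (5), their $Z_i$ targets differ by at most

$$\max_{m\in M_i}\Big\{m_0+\sum_jm_j(1+\eta h_j)\Big\}D\le(1+\eta h_i-\eta)D.$$

So the mean map is a contraction. Its fixed point satisfies $Z_1(s,a)=\sigma_F(V;\widetilde p_{s,a})$, and hence solves (1). ☐

## B Proof of Theorem 3.4: Upper Bounds

We repeatedly use the following *comparison principle*, valid for every rule:

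$$\mathbb E_pF(V,\bar z)\le\bar z\quad\Longrightarrow\quad z\le\bar z,\tag{7}$$

where $z$ is the solution in (U). Indeed, the iterates from $\bar z$ decrease and are bounded below by $\min\{\min V,\min_i\bar z_i\}$. Since $F$ is continuous, they converge to the unique fixed point. The reversed statement holds in the same way. In particular, all tables lie between $\min V$ and $\max V$.

In this appendix, $\mathbb E$ is expectation under $p$ and $V$ takes values in $[0,1]$.

**Lemma B.1.** *If $q\in\mathcal U_{\nu,\beta}(p)$, then $w=\beta\,dq/dp$ satisfies $\mathbb E\varphi(w)\le0$. Conversely, if $\mathbb E\varphi(w)\le0$, then $wp/\mathbb Ew\in\mathcal U_{\nu,\beta}(p)$.*

*Proof.* The first claim follows by substitution. For the second, write $w=cL$ with $\mathbb EL=1$. Here $c>0$ because $\varphi(0)>0$.

- If $1<\nu<\infty$, then $c^\nu\mathbb EL^\nu\le\nu c-(\nu-1)\beta\le c^\nu\beta^{1-\nu}$. The last step is the tangent inequality at $c=\beta$.
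- If $\nu=1$, then $c\,\mathbb EL\log L\le c-\beta-c\log c\le-c\log\beta$.
- If $\nu=\infty$, then $c\ge\beta$ and $L\le1/c$. ☐

**Lemma B.2.** *The token rule is a coherent rule, and $\mathcal U_F(p)\subseteq\mathcal U_{\nu,\beta}(p)$.*

*Proof.* The rule has the form (4). Suppose $F(0,z)=z$. A positive maximum of $z$ is impossible, because $w=1$ is always allowed and has $m_0>0$. Suppose the minimum is negative, and let $i$ be the first index attaining it. A minimizing move at $i$ must have $m_0=0$, so $w=0$. Then $i\ge2$, and the move puts positive mass on $z_{i-1}>z_i$, a contradiction. Thus $z=0$, and Proposition 3.2 applies.

Now fix $V$ and $p$, and let $w_i(s)$ attain the minimum in (6) at the fixed point, with $x=V(s)$. Run the adversary from level $1$ with these weights. Let $n_i$ be its expected number of draws at level $i$, which is finite by (5). The accepted sample has law $q(s)=\delta p(s)\sum_in_iw_i(s)$, and $z_1=\mathbb E_qV$.

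The expected change of level in a draw at level $i$ is at most $-\theta\mathbb E\varphi(w_i)$. The final level is at least the initial one, so $\sum_in_i\mathbb E\varphi(w_i)\le0$. By convexity, $\bar w=\sum_in_iw_i/\sum_in_i$ satisfies $\mathbb E\varphi(\bar w)\le0$. Lemma B.1 gives $q\in\mathcal U_{\nu,\beta}(p)$. Hence $\sigma_F\ge\sigma_{\nu,\beta}$, which is equivalent to the inclusion. ☐

To bound $\sigma_F$ from above, we assign a price $\lambda_i$ to the $i$-th token.

**Lemma B.3.** *Let $v\in\mathbb R$ and $\lambda_0,\dots,\lambda_k\in[0,\Lambda]$, with $\lambda_k=0$. Suppose that for each $i=1,\dots,k$, some $I_i$-valued function $w_i$ satisfies*

$$\mathbb E\big[w_i(V-v)+\lambda_{i-1}\varphi(w_i)_+-\lambda_i\varphi(w_i)_-\big]\le0.\tag{8}$$

*Then $\sigma_F(V;p)\le v+k\Lambda\delta/\theta$.*

*Proof.* Put $\bar z_i=v+(\delta/\theta)\sum_{j\ge i}\lambda_j\ge v$. Substituting $w_i$ in (6) shows that $\mathbb EF_i(V,\bar z)-\bar z_i$ is at most $\delta$ times the left side of (8). Now apply (7). ☐

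The value of $\lambda_0$ plays no role, since $\varphi(w_1)_+=0$. Below, $\Lambda$ never depends on $V$ or $p$. The term $k\Lambda\delta/\theta$ therefore vanishes uniformly as $\delta\to0$.

**Upper bounds in (i) and (ii).** Let $v=\sigma_{\nu,\beta}(V;p)+\varepsilon$, with $\varepsilon>0$ chosen below. We may assume $v\le1$. Let $q$ be a worst-case distribution and put $w=\beta\,dq/dp$. Then

$$\mathbb Ew=\beta,\qquad\mathbb Ew(V-v)=-\beta\varepsilon,\qquad\mathbb E\varphi(w)_+\le\mathbb E\varphi(w)_-\le1-\beta.$$

Let $w'=\min\{w,W\}$, and let $\widehat w$ be the pointwise projection of $w$ onto $I_1$. Set $\zeta=\sup_{x>W}x/\varphi(x)$ for finite $\nu$, so that $\zeta\to0$ as $W\to\infty$. Set $\zeta=0$ for $\nu=\infty$. Then $\mathbb E(w-w')\le\zeta$. With $D=\mathbb E\varphi(w')_+$, we obtain

$$\mathbb Ew'(V-v)\le-\beta\varepsilon+\zeta,\qquad D\le\mathbb E\varphi(w')_-=\mathbb E\varphi(\widehat w)_-\le1.\tag{9}$$

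Convexity and $\varphi(1)<0$ give $|\widehat w-w'|\le\Lambda\varphi(w')_+$ for a constant $\Lambda=\Lambda(\nu,\beta)$. For $\nu=\infty$ we may take $\Lambda=1$. Therefore

$$K:=\big(\mathbb E(\widehat w-w')(V-v)\big)_+\le\Lambda D.$$

Take $\lambda_i=(1-i/k)K/D$, or $\lambda_i=0$ if $D=0$. Use $\widehat w$ at level $1$ and $w'$ at all other levels. By (9), the left side of (8) is at most $-\beta\varepsilon+\zeta+K/k$ at every level.

Since $\min I_1\le\beta$ and $\mathbb Ew'\le\beta$,

$$K\le(1-v)\,\mathbb E(\widehat w-w')_++v\,\mathbb E(w'-\widehat w)_+\le\beta.$$

So (8) holds with $\varepsilon=1/k+\zeta/\beta$. Letting $\delta\to0$, and then $W\to\infty$ if $\nu$ is finite, gives $e_k^{\rm in}\le1/k$.

For $\nu=\infty$, we have $\widehat w-w=(\beta-w)_+\le\beta(1-w)$ and $v\ge\varepsilon$. Hence $K\le(1-\varepsilon)\beta(1-\beta)$, and (8) holds with $\varepsilon=(1-\beta)/(k+1-\beta)$.

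**Upper bound in (iii).** Let $\nu=1$ and let $\varepsilon$ be small. All constants below depend only on $\beta$. Keep the notation above, and choose $W\ge\varepsilon^{-1/4}$ so large that $\zeta\le\beta\varepsilon/2$.

For $\lambda>0$, the function $g_\lambda=e^{(v-V)/\lambda}$ minimizes $g(V-v)+\lambda\varphi(g)$ pointwise. Comparing it with $w$ gives

$$H(\lambda):=\mathbb E[g_\lambda(V-v)+\lambda\varphi(g_\lambda)]=\lambda(\beta-\mathbb Eg_\lambda)\le-\beta\varepsilon.$$

Also $H''(\lambda)=-\lambda^{-1}\mathbb E[g_\lambda\log^2g_\lambda]$, so $H$ is concave. Put $\lambda_*=4/\log(1/\varepsilon)$, and choose weights and prices in three stages.

1. At level $1$, use $w_1=1$ and $\lambda_1=1/(1-\beta)$. Then (8) holds.
2. While $\lambda_{i-1}\ge\lambda_*$, use $w_i=g_{\lambda_{i-1}}$ and $\lambda_i=(\lambda_{i-1}+H(\lambda_{i-1})/(1-\beta))_+$. These weights lie in $[\varepsilon^{1/4},\varepsilon^{-1/4}]$. The left side of (8) is $H(\lambda_{i-1})+(\lambda_{i-1}-\lambda_i)\mathbb E\varphi(w_i)_-\le0$.
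3. Afterwards, use $w_i=w'$ and $\lambda_i=(\lambda_{i-1}-\beta\varepsilon/2)_+$. Then (8) follows from (9).

Stage 3 reaches price zero within $1+2\lambda_*/(\beta\varepsilon)$ levels.

To count the levels in stage 2, consider the interval $N=\{\lambda\in[\lambda_*,\lambda_1]:H(\lambda)\ge-\sqrt\varepsilon\}$. On $N$, for small $\varepsilon$,

$$\mathbb Eg_\lambda\le\beta+\sqrt\varepsilon/\lambda_*\le(1+\beta)/2.$$

Jensen's inequality gives $\mathbb E\log^2g_\lambda\ge(\mathbb E\log g_\lambda)^2\ge\log^2\frac{1+\beta}2$. Thus $-H''\ge c\,\varepsilon^{1/4}$ on $N$. Since $H$ varies by at most $\sqrt\varepsilon$ there, $N$ has length $O(\varepsilon^{1/8})$.

Except for the last step of the stage, a step starting in $N$ lowers the price by at least $\beta\varepsilon$, and any other step lowers it by at least $\sqrt\varepsilon$. So stage 2 has $O(\varepsilon^{-7/8})$ levels.

Hence $\lambda_k=0$ whenever $k\ge C/(\varepsilon\log(1/\varepsilon))$. For such $k$, Lemma B.3 gives $e_k^{\rm in}(1,\beta)\le\varepsilon$. Inverting this relation proves the bound for large $k$, and enlarging $C_\beta$ covers the remaining $k$. ☐

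## C Proof of Theorem 3.4: Lower Bounds

Write $z(\xi)\in[0,1]^k$ for the tables when $V=0$ with probability $\xi$ and $V=1$ otherwise. By (M) and (7), $z(\xi)$ is nonincreasing in $\xi$. Fix $0<\xi'<\xi<1$, and abbreviate

$$z=z(\xi),\qquad y=z(\xi'),\qquad t=\frac{\xi(1-\xi')}{\xi'(1-\xi)}>1.$$

**Lemma C.1.** *Every $k$-table rule satisfies $y\le t^kz$.*

*Proof.* For $Y,Z\in\mathbb R^{k+1}$ and $c\ge0$, conditions (M) and (E) give $F_i(Y)\le cF_i(Z)+\max_j(Y_j-cZ_j)$. Minimize over $c$ and apply linear programming duality. This yields a probability vector $m$ with

$$m\cdot Z\le F_i(Z),\qquad F_i(Y)\le m\cdot Y.\tag{10}$$

Let $\psi$ be the increasing, concave, piecewise linear function with $\psi(0)=0$ and $\psi(1)=1$ whose slope is divided by $t$ at each distinct value $z_i\in(0,1)$. Its last slope is at most $1$, so $\psi(v)\le t^kv$. For each $i$, there is $c_i>0$ with

$$\psi(v)-\psi(z_i)\le c_i\big[(v-z_i)_+-t(v-z_i)_-\big]\qquad(0\le v\le1).$$

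For $x\in\{0,1\}$, let $m^x$ satisfy (10) with $Z^x=(x,z)$ and $Y^x=(x,\psi(z))=\psi(Z^x)$. Let $p_x$ and $p'_x$ be the probabilities of $x$ under $\xi$ and $\xi'$. With $\kappa=(1-\xi')/(1-\xi)$, we have $\kappa/t\le p'_x/p_x\le\kappa$. Therefore

$$\begin{aligned}\sum_xp'_xF_i(x,\psi(z))-\psi(z_i)&\le c_i\sum_{x,j}p'_xm^x_j\big[(Z^x_j-z_i)_+-t(Z^x_j-z_i)_-\big]\\&\le c_i\kappa\sum_{x,j}p_xm^x_j(Z^x_j-z_i)\le0.\end{aligned}$$

The last step uses (10) and the fixed-point equation for $z$. By (7), $y\le\psi(z)\le t^kz$. ☐

**Lower bounds in (ii) and (iii).** Suppose a rule has error $\varepsilon$. Take $\xi=\beta$ and $t=1+1/k$, so that $\beta/\xi'=1+(1-\beta)/k$. The true worst-case value at $\xi$ is $0$. Let $v$ be the true value at $\xi'$. Lemma C.1 gives $v-\varepsilon\le e\varepsilon$, so $\varepsilon\ge v/4$.

For $\nu>1$, the divergence constraint implies $1-v\le(\xi'/\beta)^{1-1/\nu}$. By concavity of the power,

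$$v\ge(1-1/\nu)(1-\xi'/\beta)=(1-1/\nu)\frac{1-\beta}{k+1-\beta}.$$

For $\nu=1$, the binary entropy of $v$ is at most $v\log(e/v)$. The constraint therefore gives $\log(1/\beta)\ge(1-v)\log(1/\xi')-v\log(e/v)$. Since $\xi'\ge\beta/2$,

$$v\log\frac{2e}{\beta v}\ge\log\frac\beta{\xi'}\ge\frac{1-\beta}{2k}.$$

The left side increases on $(0,1]$, so $v\ge c_\beta/(k\log(k+1))$.

**A sharper bound for coherent rules.** Inequality (5) has the following consequence.

> (★) In any nonempty set $S$ of tables, a table $i\in S$ with least $h_i$ has no move concentrated on $S$.

If $z_i=0$, a move attaining $F_i(1,z)$ is concentrated on $\{j:z_j=0\}$. So (★) gives $z_i>0$ for all $i$. Jensen's inequality and (7) give $y_i\le1-\xi'$. Hence $0<z_i\le y_i<1$.

Consider the lower convex hull of $(0,0)$, $(1,1)$ and the points $(y_i,z_i)$. Let its slopes be $\ell_0<\dots<\ell_n$. Then $n\le k$, and

$$\ell_0=\min_i\frac{z_i}{y_i}\in(0,1],\qquad\ell_n=\max_i\frac{1-z_i}{1-y_i}\ge1.$$

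Put $J(\ell)=\max_i(\ell y_i-z_i)$. For $\ell\in[\ell_{j-1},\ell_j]$, this maximum is attained at the $j$-th interior vertex. It is nonnegative there, because the origin lies on or above the supporting line.

**Lemma C.2.** *For a coherent rule and $1\le j\le n$,*

$$\ell_j\le t\Big(\ell_{j-1}-\frac{J(\ell_{j-1})}{1-\xi'}\Big)\le t\,\ell_{j-1}.$$

*Proof.* Let $S$ be the set of tables located at the $j$-th interior vertex, and choose $i\in S$ as in (★). Let $m$ and $m'$ be moves attaining $F_i(0,z)$ and $F_i(1,z)$. For $v\in\mathbb R^k$, define

$$A(v)=v_i-\sum_{l=1}^km_lv_l,\qquad B(v)=m'_0+\sum_{l=1}^km'_lv_l-v_i.$$

The fixed-point equations give

$$\xi A(z)=(1-\xi)B(z),\qquad\xi'A(y)\le(1-\xi')B(y),\qquad A(y)\le(1-\xi')m_0.\tag{11}$$

For the second relation, use $m$ at $x=0$ and $m'$ at $x=1$ in the equation for $y_i$. For the third, use $m$ at both values of $x$.

For $\ell\in[\ell_{j-1},\ell_j]$, all points lie on or above the line of slope $\ell$ through $(y_i,z_i)$. Averaging under $m$ and $m'$ gives

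$$A(z)\le\ell A(y)-m_0J(\ell),\qquad B(z)\ge\ell B(y).\tag{12}$$

For $\ell$ in the interior of this interval, the second inequality is strict, since $m'$ is not concentrated on $S$. Combining (11) and (12) at such an $\ell$ gives

$$\xi\ell A(y)>(1-\xi)\,\ell\,\frac{\xi'}{1-\xi'}A(y).$$

As $t>1$, this forces $A(y)>0$.

Now use the first inequality of (12) at $\ell_{j-1}$ and the second at $\ell_j$. Together with (11), they give

$$(1-\xi)\,\ell_j\,\frac{\xi'}{1-\xi'}A(y)\le(1-\xi)B(z)=\xi A(z)\le\xi A(y)\Big(\ell_{j-1}-\frac{J(\ell_{j-1})}{1-\xi'}\Big).$$

Dividing by $A(y)$ proves the lemma. ☐

**Lower bound in (i).** Let $F$ be coherent with $\mathcal U_F\subseteq\mathcal U_{\infty,\beta}$, and take $\xi=\beta$. Then $y_1\ge1-\xi'/\beta$, so $J(\ell)\ge\ell(1-\xi'/\beta)-z_1$ for $\ell\ge0$. Since

$$1-\frac{1-\xi'/\beta}{1-\xi'}=\frac1t,$$

Lemma C.2 gives $\ell_j\le\ell_{j-1}+\beta z_1/(\xi'(1-\beta))$. Summing over $j$,

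$$\frac{\beta(1-z_1)}{\xi'}\le\frac{1-z_1}{1-y_1}\le\ell_n\le1+\frac{k\beta z_1}{\xi'(1-\beta)}.$$

Multiply by $\xi'/\beta$ and let $\xi'\to0$. This gives $1-z_1\le kz_1/(1-\beta)$, that is, $z_1\ge(1-\beta)/(k+1-\beta)$. The true value at $\xi=\beta$ is $0$, so the error of $F$ is at least $z_1$. ☐

## D Proof of Theorem 3.5

**Part (i).** For each $b'\in\{1/n,\dots,(n-1)/n\}$, Theorem 3.4(i) provides an $n$-table inner approximation of $\mathrm{CVaR}_{b'}$ with error at most $1/n$. For $b'=1$, use the one-table rule $F(x,z)=x$. Run these rules side by side.

Round each $b\in[0,1]$ up to the nearest point $b'$ of $\{1/n,\dots,1\}$. If $q\le p/b$, then $(b/b')q$ can be completed to a probability vector bounded by $p/b'$. Hence

$$0\le\mathrm{CVaR}_{b'}-\mathrm{CVaR}_b\le1-b/b'\le\min\{1,1/(nb)\},$$

and this also holds at $b=0$. Define $G$ by replacing $\mathrm{CVaR}_b$ in (2) with the output table for $b'$. Then $G$ is a concave readout, and (3) gives the stated bound.

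If $\omega(0+)=0$, this bound tends to zero. Conversely, the tables $z(\xi)$ of a coherent rule are continuous in $\xi$ by uniform contraction, and $z(0)=\mathbf 1$. The true value at $\xi>0$ is $1-\omega(\xi)$. Thus $d(\sigma_F,\sigma)\ge\omega(0+)$ for every coherent $F$.

**Part (ii).** We first show that every table of a coherent rule satisfies

$$y_i-z_i\le1-\xi'/\xi,\tag{13}$$

in the notation of Appendix C. Let $T(v)=1-(\xi'/\xi)(1-v)$. Couple the binary samples $X$ and $X'$ for $\xi$ and $\xi'$ so that $X'\ge X$. Then $\mathbb E[X'\mid X]=T(X)$. Concavity and (E) give

$$\mathbb EF(X',T(z))\le\mathbb EF(T(X),T(z))=T(z).$$

By (7), $y\le T(z)$, which implies (13).

Place $N=\lfloor(1-\beta)/(18\varepsilon)\rfloor\ge1$ consecutive windows $[\xi',\xi]$ of length $9\varepsilon$ inside $[\beta,(1+\beta)/2]$. Call table $i$ *active* in a window if $y_i\ge2z_i+2\varepsilon$. We count the active pairs in two ways.

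*Each window has many active tables.* Let $G$ be the readout for $b=\xi$. Then $G(z)\le\varepsilon$ and $G(y)\ge9\varepsilon/\xi-\varepsilon\ge8\varepsilon$. Applying $G$ to $z\ge y/4-J(1/4)\mathbf 1$ gives $J(1/4)\ge\varepsilon$. In particular $\ell_0<1/4$, while $\ell_n\ge1$.

By Lemma C.2, at least $\log2/\log t$ of the intervals $[\ell_{j-1},\ell_j]$ meet $[1/4,1/2]$. A table at any corresponding vertex satisfies $\ell y_i-z_i=J(\ell)\ge J(1/4)\ge\varepsilon$ for some $\ell\in[1/4,1/2]$, so it is active. Moreover,

$$\log t=\int_{\xi'}^{\xi}\frac{dx}{x(1-x)}\le\frac{18\varepsilon}{\beta(1-\beta)}.$$

Each window therefore has at least $\beta(1-\beta)\log2/(18\varepsilon)$ active tables.

*Each table is active in few windows.* In an active window, (13) gives $z_i+2\varepsilon\le y_i-z_i\le9\varepsilon/\beta$. List the active windows of table $i$ in order of decreasing $\xi$. The table rises by at least $2\varepsilon$ across each one, so $z_i\ge2\varepsilon(j-1)$ in the $j$-th. Hence there are at most $9/(2\beta)$ such windows.

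Comparing the two counts yields

$$k\ge\frac{2\beta}{9}\cdot\frac{\beta(1-\beta)\log2}{18\varepsilon}\cdot\Big\lfloor\frac{1-\beta}{18\varepsilon}\Big\rfloor\ge c_\beta\,\varepsilon^{-2}.\qquad\square$$
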